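# Nearly Balanced Recursive Partitioning with a Local Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simon and Teng showed that recursive partitioning, when some imbalance is allowed, comes within a factor $O(\log n\log p)$ of the optimal $p$-way partition in polynomial time. We show that the factor can be made sublogarithmic in a quantity that refers to single blocks. For every fixed $\epsilon>0$ and every graph with positive integer edge weights, a randomized polynomial time algorithm finds $p$ blocks of size at most $(1+\epsilon)n/p$ whose cost is $O_\epsilon(\log^{3/4}(2+D))$ times that of an optimal perfectly balanced partition. Here $D$ is the smaller of $n/p$ and the largest block boundary in that optimal partition. The same bound holds when the objective is the largest block boundary, or the $\ell_r$ norm of the block boundaries for any positive integer $r$. For the min-max problem, the best earlier ratio with imbalance $1+\epsilon$ was $O(\log^{3/2}n\log\log n)$.

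**Keywords:** Approximation algorithms, communication cost, load balancing, min-max partitioning, recursive partitioning, small set expansion.

## 1 Introduction

A computation is mapped onto $p$ processors by dividing its graph into $p$ blocks. The size of a block measures the work of a processor, and its boundary measures the communication. As a machine grows, $n$ and $p$ often grow together while the work and communication per processor stay moderate. One would therefore like a guarantee that depends only on these local quantities. It should also cover the busiest processor, since the others may have to wait for it.

Simon and Teng [20] showed that approximately balanced recursive partitioning has cost $O(C\log p)$ if each cut is optimal, where $C$ is the cost of the best perfectly balanced partition. Optimal cuts are NP-hard to find, and their polynomial time bound is $O(C\log n\log p)$. Without imbalance, no finite ratio is achievable in polynomial time unless P = NP [2]. The strongest later bounds for general graphs that we know in the literature are as follows.

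| Objective | Imbalance | Ratio | Reference |
|---|---|---|---|
| total cost | $2$ | $O(\sqrt{\log n\log p})$ | Krauthgamer, Naor and Schwartz [14] |
| total cost | $2$ | $O(\log(n/p))$ | follows from Lee [15] |
| total cost | $1+\epsilon$ | $O(\log n)$ | Feldmann and Foschini [10] |
| largest boundary | $2+\epsilon$ | $O(\sqrt{\log n\log p})$ | Bansal et al. [6] |
| largest boundary | $O(1)$ | $O(\log \mathrm{OPT})$ | Anand, Lee, Li and Saranurak [1] |
| largest boundary | $1+\epsilon$ | $O(\log^{3/2}n\log\log n)$ | Räcke and Stotz [18] |

Ratios logarithmic in the optimum go back to Even et al. [8]. The local ratios in the table are logarithmic, and they allow a block to be too large by a factor of two or more.

In this paper, we obtain a sublogarithmic local ratio with imbalance $1+\epsilon$. Put
$$\lambda(y)=\sqrt{\log(2+y)}\cdot\min\left\{\log^{1/4}(2+y),\ \sqrt{\log p}\right\}.$$
Let $\epsilon$ be fixed and let the edge weights be positive integers. Consider any perfectly balanced partition, with block boundaries $b_1,\dots,b_p$. In randomized polynomial time we find a partition with imbalance $1+\epsilon$ and cost
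$$O_\epsilon\Big(\sum_i b_i\,\lambda(\min\{b_i,n/p\})\Big).$$
Thus each block pays only for its own boundary, and the ratio is $O_\epsilon(\log^{3/4}n)$ for every $p$. The algorithm in fact produces a polynomial list of partitions. With high probability, one of them meets the corresponding bound in all the norms $\ell_1,\ell_2,\dots,\ell_\infty$ at once. In particular, the min-max problem has ratio $O_\epsilon(\log^{3/4}(2+\mathrm{OPT}))$ with imbalance $1+\epsilon$.

Section 2 fixes the notation. Section 3 finds one small set, with a ratio that depends on the number of weighted vertices in the target set. Section 4 replaces that number by the boundary of the target. Section 5 assembles small sets into a partition. Section 6 gives the recursive algorithm and the main theorem.

## 2 Definitions

Let $G=(V,E)$ have $n$ vertices and positive integer edge weights $c_e$. Let $p\ge2$ divide $n$, and put $K=n/p$. The *boundary* $\partial S$ is the total weight of the edges with exactly one endpoint in $S$. For $S\subseteq Q$, we write $\partial_QS$ for the boundary in the induced graph $G[Q]$. The symbol $\log$ denotes the binary logarithm.

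A *$p$-way partition* divides $V$ into $p$ blocks of size $K$. A *$(\beta,p)$-way partition* divides $V$ into $p$ blocks, possibly empty, of size at most $\beta K$. For a family $\mathcal P$ of sets, $\partial\mathcal P$ is the vector of their boundaries. The *cost* of a partition $\mathcal P$ is $\frac12\|\partial\mathcal P\|_1$.

Define
$$F(y)=y\,\lambda(\min\{y,K\}),$$
and apply $F$ to vectors coordinatewise. A *penalty* is an efficiently computable convex function $h$ on $[0,\infty)$ with $h(0)=0$ and $h(y)>0$ for $y>0$. Both $h(y)/y$ and $F(y)/y$ are nondecreasing. Hence $h(\theta y)\le\theta h(y)$ for $0\le\theta\le1$, and the functions $h$, $F$ and $h\circ F$ are nondecreasing and superadditive.

A *measure* is a nonnegative function on vertices, extended additively to sets. *With high probability* means with failure probability at most $2^{-n}$, or any smaller inverse exponential obtained by repetition. As is customary, we treat convex programs, eigenvectors and Gaussian samples as computed exactly.

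## 3 Small Sets with Few Terminals

Fix $0<\gamma\le1/6$. In this section the edge weights may be any positive reals. We are given a set $T$ of *terminals*, measures $\mu,\eta$ supported on $T$, and a number $t\ge2$. We assume that an unknown set $S^*$ satisfies
$$|S^*\cap T|\le t,\qquad \mu(S^*)\le1,\qquad \tfrac12\le\eta(S^*)\le1,\qquad \partial S^*\le1. \tag{1}$$
Put $w=\mathbf 1_T/t+\mu+\eta$ and $L=\ln(4t)$.

We begin with a semidefinite relaxation of the kind used in [6, 14, 16, 19]. Its size constraints bound sums of nonnegative inner products. They are stronger than the distance constraints for which [14] proves an $\Omega(\log p)$ integrality gap.

**Lemma 3.1** *In polynomial time one can find a set $W$ with $M=\eta(W)>0$ and vectors $x_u$, $u\in W$, with the following properties, where $d(u,v)=\|x_u-x_v\|^2$.*

*(a) $1\le\|x_u\|^2\le2$, $\langle x_u,x_v\rangle\ge0$, and $d$ satisfies the triangle inequality.*

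*(b) $\sum_{z\in W}\nu(z)\langle x_u,x_z\rangle\le\|x_u\|^2$ for all $u\in W$ and $\nu\in\{\mathbf 1_T/t,\mu,\eta\}$.*

*(c) $\partial W+w(W)+\sum_{e\subseteq W}c_ed(e)\le16M$.*

**Proof:** Find vectors $\bar u$, $u\in V$, with nonnegative inner products, such that squared distances among these vectors and the origin satisfy the triangle inequality. Require also that $\sum_z\nu(z)\langle\bar u,\bar z\rangle\le\|\bar u\|^2$ for every $u$ and the three measures $\nu$, and that
$$\sum_u\eta(u)\|\bar u\|^2\ge\tfrac12,\qquad\sum_uw(u)\|\bar u\|^2\le3,\qquad\sum_{uv\in E}c_{uv}\|\bar u-\bar v\|^2\le1 .$$
The indicator of $S^*$ shows that this program is feasible.

For $\rho>0$, let $W_\rho=\{u:\rho\le\|\bar u\|^2<2\rho\}$ and $x_u=\bar u/\sqrt\rho$. Then (a) and (b) hold. A vertex $u$ lies in $W_\rho$ exactly when $\rho\in(\|\bar u\|^2/2,\|\bar u\|^2]$. An edge $uv$ leaves $W_\rho$ for a set of $\rho$ of length at most
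$$\tfrac32\big|\|\bar u\|^2-\|\bar v\|^2\big|\le\tfrac32\|\bar u-\bar v\|^2 .$$
So the left side of (c) has integral over $\rho$ at most $\frac32+\frac32+\ln2<4$, while $\int\eta(W_\rho)\,d\rho\ge\frac14$. Some $\rho$ therefore satisfies (c) with $M>0$. It suffices to try the endpoints of the intervals above. □

The next lemma replaces the vectors by nearby ones that are Lipschitz with respect to $d$. This step usually rests on the structure theorem of Arora, Rao and Vazirani [4] and costs $\sqrt{\log n}$. We use a convex program instead, at cost $\sqrt{\log t}$.

**Lemma 3.2** *Let $\kappa=192/\gamma^2$ and $\Lambda=\kappa\sqrt L$. One can compute vectors $\psi_u$, $u\in W$, with $\|\psi_u\|^2\le2$, such that*
$$\|\psi_u-\psi_v\|\le\Lambda\, d(u,v)\quad(u,v\in W),\qquad\|\psi_z-x_z\|\le\gamma/4\quad(z\in T\cap W).$$

**Proof:** For $z\in T\cap W$ put $k_u(z)=\max\{0,1-d(u,z)\}$. If $k_u(z)>0$, then $\langle x_u,x_z\rangle>\|x_u\|^2/2$. By (b), $k_u$ has at most $2t$ nonzero entries. The triangle inequality now gives
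$$\|k_u-k_v\|_{L+1}\le(4t)^{1/(L+1)}d(u,v)\le3d(u,v).$$

Let $q=1+1/L$, the exponent dual to $L+1$. For a probability vector $\omega$ on $T\cap W$, write $x(\omega)=\sum_z\omega(z)x_z$. Let $\omega_u$ be the probability vector that minimizes
$$\Phi_u(\omega)=\|x(\omega)\|^2+\|\omega\|_q^2-\kappa\langle k_u,\omega\rangle ,$$
and put $\psi_u=x(\omega_u)$. By convexity, $\|\psi_u\|^2\le2$.

For $1<q\le2$, the function $\|\cdot\|_q^2$ exceeds its tangent plane at $\omega'$ by at least $(q-1)\|\omega-\omega'\|_q^2$ at each point $\omega$ [5]. Hence
$$\Phi_u(\omega_v)\ge\Phi_u(\omega_u)+\|\psi_u-\psi_v\|^2+\sigma^2/L,\qquad\text{where }\sigma=\|\omega_u-\omega_v\|_q .$$
Add the same inequality with $u$ and $v$ exchanged. By Hölder's inequality,
$$2\|\psi_u-\psi_v\|^2+2\sigma^2/L\le\kappa\langle k_u-k_v,\omega_u-\omega_v\rangle\le3\kappa\,d(u,v)\,\sigma .$$
Maximizing over $\sigma$ gives $\|\psi_u-\psi_v\|\le\frac34\kappa\sqrt L\,d(u,v)$.

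For a terminal $z$, the point mass at $z$ has $\Phi_z\le3-\kappa$. Therefore $1-\langle k_z,\omega_z\rangle\le3/\kappa$. Since $d\le4$, we have $d(z,\cdot)\le4(1-k_z)$, and so
$$\|\psi_z-x_z\|^2\le\sum_{z'}\omega_z(z')d(z,z')\le12/\kappa=\gamma^2/16 .\qquad\square$$

We next cut out sets that are too large by a factor of at most $\exp(O(\sqrt L))$. The method is the trace argument of Arora, Barak and Steurer [3], in the continuous time form of O'Donnell and Witmer [17]. We take the trace over terminals only, which removes the dependence on $n$.

**Lemma 3.3** *One can find disjoint sets $U_1,U_2,\ldots\subseteq W$ such that*
$$\sum_j\eta(U_j)\ge M/2,\qquad w(U_j)=O(\exp(2\sqrt L)),\qquad\sum_j\partial_WU_j=O(\Lambda L^{1/4}M).$$

**Proof:** For each edge $e\subseteq W$ put $\ell_e=d(e)+\iota$, where $\iota>0$ and $\iota\sum_ec_e\le M$. Define
$$\pi(u)=w(u)+M/|W|+\sum_{e\subseteq W,\ e\ni u}c_e\ell_e .$$
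By (c), $\sum_e c_e\ell_e\le17M$ and $\pi(W)\le35M$.

We show that in any $U\subseteq W$ with $\eta(U)\ge M/2$ we can find a nonempty subset $U'$ with
$$\pi(U')=O(\exp(2\sqrt L)),\qquad\partial_UU'=O(\Lambda L^{1/4})\,\pi(U'). \tag{2}$$
The lemma follows by starting with $U=W$ and removing such subsets until $\eta(U)<M/2$. The measure $\pi$ stays fixed throughout.

On $L^2(U,\pi)$ consider the form
$$\mathcal E(f)=\sum_{e=uv\subseteq U}\frac{c_e}{\ell_e}\,(f(u)-f(v))^2 .$$
Let $\mathcal L$ be its Laplacian, with orthonormal eigenfunctions $f_i$ and eigenvalues $\zeta_i\ge0$. Put $a_i=\sum_{z\in U}\eta(z)f_i(z)^2$. At a terminal we have $\sum_if_i(z)^2=1/\pi(z)\le t$, so $\sum_ia_i\le tM$.

Let $\zeta=1088\Lambda^2$ and $I=\{i:\zeta_i\le\zeta\}$. We claim that
$$\sum_{i\in I}a_i\ge10^{-4}M. \tag{3}$$
Expand $\psi_u=\sum_if_i(u)\hat\psi_i$ with vector coefficients $\hat\psi_i$, and let $\tilde\psi$ be the part of the sum with $i\in I$. By Lemma 3.2, the coordinates of $\psi$ have total energy at most $17\Lambda^2M$. Thus $\|\psi-\tilde\psi\|_\pi^2\le M/64\le\eta(U)/32$. Also $\langle\psi_z,x_z\rangle\ge1/2$ at every terminal. Since $\eta\le\pi$, the Cauchy–Schwarz inequality gives
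$$\sum_{z\in U}\eta(z)\langle\tilde\psi_z,x_z\rangle\ge\frac{\eta(U)}2-\sqrt{2\eta(U)}\,\|\psi-\tilde\psi\|_\pi\ge\frac M8 .$$
The left side equals $\sum_{i\in I}\langle\hat\psi_i,m_i\rangle$, where $m_i=\sum_{z\in U}\eta(z)f_i(z)x_z$. The inner products of the $x_z$ are nonnegative, so (b) yields
$$\|m_i\|^2\le\sum_{z\in U}\eta(z)f_i(z)^2\sum_{z'\in U}\eta(z')\langle x_z,x_{z'}\rangle\le2a_i .$$
Moreover $\sum_i\|\hat\psi_i\|^2=\|\psi\|_\pi^2\le70M$. Hence $(M/8)^2\le140M\sum_{i\in I}a_i$, which proves (3).

Put $Z(s)=\sum_ia_i\exp(-2s\zeta_i)$, and take $s=\sqrt L/\zeta$. Then $Z(0)\le tM$ and $Z(s)\ge10^{-4}\exp(-2\sqrt L)M$. Since $\ln Z$ is convex,
$$-\frac{Z'(s)}{Z(s)}\le\frac1s\ln\frac{Z(0)}{Z(s)}=O(\Lambda^2\sqrt L).$$
The heat kernel $g_z=\exp(-s\mathcal L)(\mathbf 1_z/\pi(z))$ is nonnegative and satisfies $\sum_u\pi(u)g_z(u)=1$. Its eigenfunction expansion gives
$$\sum_{z\in U}\eta(z)\|g_z\|_\pi^2=Z(s),\qquad\sum_{z\in U}\eta(z)\mathcal E(g_z)=-Z'(s)/2 .$$

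Replace each $g_z$ by $\max\{0,g_z-\theta\}$, where $\theta=Z(s)/(4M)$. No energy increases, and each squared norm drops by at most $2\theta$. The first sum therefore remains at least $Z(s)/2$. So one of the truncated functions, say $g\neq0$, has $\mathcal E(g)=O(\Lambda^2\sqrt L)\|g\|_\pi^2$. Its support has $\pi$-measure at most $1/\theta=O(\exp(2\sqrt L))$.

By the Cauchy–Schwarz inequality and the definition of $\pi$,
$$\sum_{e=uv\subseteq U}c_e|g(u)^2-g(v)^2|\le\sqrt{2\,\mathcal E(g)\|g\|_\pi^2}=O(\Lambda L^{1/4})\|g\|_\pi^2 .$$
Averaging over thresholds shows that some nonempty set $\{g^2>\tau\}$ with $\tau>0$ satisfies (2). □

Gaussian hashing now brings the sets to the right size. It serves the same purpose as the orthogonal separators of [6, 7].

**Lemma 3.4** *Under (1), a randomized polynomial time algorithm finds, with high probability, a set $S$ with $\mu(S)\le1+3\gamma$, $0<\eta(S)\le1+3\gamma$, and*
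$$\partial S\le O_\gamma\Big(\sqrt{\log t}\cdot\min\big\{\log^{1/4}t,\ \sqrt{\log(2+w(V))}\big\}\Big)\,\eta(S).$$

**Proof:** We run the following procedure in two ways and keep the better result. In the first, we use the sets $U_j$ of Lemma 3.3, and $\Gamma=O(\exp(2\sqrt L))$ is an upper bound on all $w(U_j)$ with $\Gamma\ge2$. In the second, we use the single set $U_1=W$ and $\Gamma=2+w(V)$.

Let $\beta=\gamma^{-1}\sqrt{32\ln(2\Gamma/\gamma)}$, and let $\varphi_u$ be the density of the Gaussian $N(\beta\psi_u,\mathrm{Id})$. We use correlated sampling [12, 13]. Draw independent points $y_i$ from the uniform mixture of these densities, and independent uniform numbers $\tau_i\in[0,1]$. Label $u$ with the first $i$ such that $\tau_i\le\varphi_u(y_i)/\sum_v\varphi_v(y_i)$. Each draw succeeds for $u$ with probability $1/|W|$.

Two vertices $u,v$ get the same label with probability $(1-\Delta)/(1+\Delta)$, where $\Delta$ is the total variation distance of their Gaussians. With $a=\beta\|\psi_u-\psi_v\|$, we have $\Delta\le a/2$ and $1-\Delta\le\exp(-a^2/8)$. So the labels differ with probability at most $a$, and agree with probability at most $\exp(-a^2/8)$.

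Divide each $U_j$ into *cells* according to the labels. The expected sum of the boundaries of the cells is at most
$$\partial W+\sum_j\partial_WU_j+32\beta\Lambda M. \tag{4}$$

Call a cell *good* if its $\mu$-measure and its $\eta$-measure are both at most $1+3\gamma$. Fix a terminal $z\in U_j$. By (b), the terminals $z'$ with $\langle x_z,x_{z'}\rangle\ge(1-\gamma)\|x_z\|^2$ have measure at most $1/(1-\gamma)\le1+2\gamma$ under both $\mu$ and $\eta$. Every other terminal $z'$ has $\|x_z-x_{z'}\|\ge\gamma$, and so $\|\psi_z-\psi_{z'}\|\ge\gamma/2$. It gets the label of $z$ with probability at most $\gamma/(2\Gamma)$. Such terminals contribute expected $w$-measure at most $\gamma/2$ to the cell of $z$. This cell is therefore good with probability at least $1/2$.

The total $\eta$-measure of the good cells is at most $M$ and has mean at least $M/4$. It is thus at least $M/8$ with probability at least $1/7$. By Markov's inequality, with probability at least $1/14$ this happens while the sum of the boundaries is at most $14$ times (4). Return the good cell with $\eta(S)>0$ that minimizes $\partial S/\eta(S)$, and repeat to reduce the failure probability. □

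## 4 Small Sets with Small Boundary

A set with a small boundary can be measured with few terminals. This is the sample set idea of Feige and Mahdian [9], which Anand et al. [1] extended to sparse cuts and to weights. We need the following form.

**Lemma 4.1** *Let $\nu$ be a measure on a connected graph with positive integer edge weights and a chosen root, and let $\xi>0$. One can compute a measure $\tilde\nu$ with the same total, whose values away from the root are multiples of $\xi$, such that $|\nu(S)-\tilde\nu(S)|\le\xi\,\partial S$ for every $S$.*

**Proof:** Process a spanning tree from the leaves upward. Each vertex other than the root keeps the largest possible multiple of $\xi$ and passes the remainder to its parent. Less than $\xi$ moves along each tree edge, and at most $\partial S$ tree edges leave $S$. □

**Lemma 4.2** *There is a constant $A=A(\gamma)$ with the following property. Let $G[X]$ be connected, let $|X|\le pm$, and let $\eta$ be a nonzero measure on $X$. Suppose that an unknown set $Y\subsetneq X$ has $|Y|\le\min\{m,K\}$ and $\eta(Y)\ge\eta(X)/(2p)$. In randomized polynomial time one can list subsets of $X$ so that, with high probability, one listed set $S$ satisfies*
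$$|S|\le(1+6\gamma)m,\qquad0<\eta(S)\le5\eta(Y),\qquad\partial_XS\le A\,F(\partial_XY)\,\frac{\eta(S)}{\eta(Y)} .$$

**Proof:** All boundaries are taken in $G[X]$. Note that $\partial Y\ge1$. By trying polynomially many guesses, we may assume that we know a power of two $b\ge1$ with $b/2<\partial Y\le b$, and that $\eta$ is scaled so that $3/5\le\eta(Y)\le4/5$. Put $\mu(S)=|S|/m$. Then $\mu(X)\le p$ and $\eta(X)\le2p$. We apply Lemma 3.4 with the edge weights divided by $b$.

If $b\ge K$, take $T=X$ and $t=K+1$. Then $Y$ satisfies (1) and $w(X)\le4p$. We obtain a set $S$ with $\partial S=O_\gamma(\lambda(K))\,b\,\eta(S)$. Since $\partial Y>b/2\ge K/2$, this set has the required properties.

If $b<K$, put $\xi=\xi_0/b^2$ and $t=4/\xi$, where the constant $\xi_0\le\gamma/2$ is chosen below. Apply Lemma 4.1 to $\mu$ and $\eta$ with the same root, and let $T$ be the union of the supports of $\tilde\mu$ and $\tilde\eta$. Then
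$$\tilde\mu(Y)\le1+\gamma,\qquad\tfrac12\le\tilde\eta(Y)\le1,\qquad|T\cap Y|\le1+3/\xi\le t,\qquad|T|\le pt .$$
So $Y$ satisfies (1) for the measures $\tilde\mu/(1+\gamma)$ and $\tilde\eta$, and again $w(X)\le4p$. Lemma 3.4 gives a set $S$ with $\partial S\le ab\,\tilde\eta(S)$. Here $a=O_\gamma(\lambda(t))$, and the implied constant does not depend on $\xi_0$.

We have $a\xi b=O_\gamma(\xi_0b^{-1}\log^{3/4}(4b^2/\xi_0))$. This tends to zero with $\xi_0$, uniformly in $b\ge1$. Choose $\xi_0=\xi_0(\gamma)$ so that it is at most $\gamma/2$. The rounding error on $S$ is then
$$\xi\,\partial S\le\gamma\tilde\eta(S)/2\le\gamma .$$
Hence $\mu(S)\le(1+3\gamma)(1+\gamma)+\gamma\le1+6\gamma$ and $\tilde\eta(S)/2\le\eta(S)\le3\le5\eta(Y)$. Finally, $\partial S\le4a\,\partial Y\,\eta(S)/\eta(Y)$, where $a=O_\gamma(\lambda(\partial Y))$ and $\partial Y<K$. □

## 5 Cutting a Graph into Small Pieces

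We now build a partition from single sets. The covering step follows Bansal et al. [6], and the uncrossing step is due to Svitkina and Tardos [21]. Between them we round by levels, in the manner of Kleinberg and Tardos [13], so that any penalty is preserved up to a constant.

Fix a penalty $h$ and put $\phi(y)=h(y/(5A))$.

**Subroutine** (*Cutting*$(Q,m)$)

**Input:** a set $Q\subseteq V$ and a number $m\ge1$ with $|Q|\le pm$.

**Output:** a partition of $Q$ into sets of size at most $(1+6\gamma)m$.

Treat each component $X$ of $G[Q]$ separately, with boundaries taken in $G[X]$. If $|X|\le(1+6\gamma)m$, output $X$. Otherwise let $N=\lceil\log|X|\rceil+1$ and do the following.

1. Start with an empty multiset $\mathcal F$. While some vertex lies in fewer than $N$ members of $\mathcal F$:
   - Give a vertex that lies in $k$ members the measure $\eta=2^{-k}$ if $k<N$, and $\eta=0$ otherwise.
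   - Consider the singletons and the sets listed by Lemma 4.2. Among those with $|S|\le(1+6\gamma)m$ and $\eta(S)>0$, add to $\mathcal F$ one that minimizes $\phi(\partial S)/\eta(S)$.
2. The *class* of $S\in\mathcal F$ is the integer $j(S)$ with $2^{j(S)-1}<\phi(\partial S)/\partial S\le2^{j(S)}$. Let $\sigma_j(u)$ be $1/N$ times the number of members of class at least $j$ that contain $u$.
3. Choose $\tau\in(0,1)$ uniformly, and independently order $\mathcal F$ at random. The *level* of $u$ is the $j$ with $\sigma_{j+1}(u)<\tau\le\sigma_j(u)$. Assign $u$ to the first member of that class that contains it. Let $P_S\subseteq S$ be the set of vertices assigned to $S$.
4. For each $S$, keep whichever of $P_S$ and $S$ has the smaller boundary.
5. For each pair $P,P'$ of kept sets in turn, replace $P$ by $P\setminus P'$ or $P'$ by $P'\setminus P$, choosing a replacement that does not increase the boundary.
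6. Repeat Steps 3–5 polynomially many times, and output the partition with the least $\sum_P\phi(\partial P)$, without its empty sets.

Every member of $\mathcal F$ is a nonempty proper subset of $X$, so its class is defined. Step 5 is possible because
$$\partial(P\setminus P')+\partial(P'\setminus P)\le\partial P+\partial P' .$$
It preserves the union and only shrinks sets, so it ends with a partition of $X$.

**Lemma 5.1** *Let $S_1,\dots,S_p$ be a $p$-way partition of $G$ with $|S_i\cap Q|\le m$ for all $i$, and let $A'=360A$. With high probability, the output of Cutting$(Q,m)$ satisfies*
$$\sum_Ph(\partial_QP/A')\le\sum_ih\big(F(\partial_Q(S_i\cap Q))\big).$$

**Proof:** Since $h\circ F$ is superadditive, it suffices to treat one component $X$. A component that is output whole contributes zero, so assume $|X|>(1+6\gamma)m$. Put $Y_i=S_i\cap X$ and $H=\sum_ih(F(\partial Y_i))$.

Consider one round of Step 1. The sets $Y_i$ with $\eta(Y_i)\ge\eta(X)/(2p)$ carry at least half of $\eta(X)$. One of them has $h(F(\partial Y_i))/\eta(Y_i)\le2H/\eta(X)$. The set $S$ that Lemma 4.2 supplies for this $Y_i$ satisfies
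$$\phi(\partial S)\le h(F(\partial Y_i))\,\frac{\eta(S)}{5\eta(Y_i)}\le H\,\frac{\eta(S)}{\eta(X)} .$$
Hence the set actually chosen also satisfies $\phi(\partial S)\le H\eta(S)/\eta(X)$.

There are at most $N|X|$ rounds, and each lowers $\eta(X)$ by at least $\eta(S)/2$. The value of $\eta(X)$ is at most $2^{N-1}$ at the start, and at least $2^{1-N}$ before the last round. So the ratios $\eta(S)/\eta(X)$ add up to at most $4(N-1)\ln2+1\le3N$. Therefore
$$\frac1N\sum_{S\in\mathcal F}\phi(\partial S)\le3H. \tag{5}$$

Fix an edge $uv$. Let $\Delta_j$ be $1/N$ times the number of members of class $j$ that contain exactly one of $u,v$. The probability that exactly one endpoint has level $j$ is at most
$$|\sigma_j(u)-\sigma_j(v)|+|\sigma_{j+1}(u)-\sigma_{j+1}(v)|\le2\sum_{i\ge j}\Delta_i .$$
Both endpoints have level $j$ with probability at most $\sigma_j(u)-\sigma_{j+1}(u)$. Given that they do, they are assigned to different members with probability at most $\Delta_j/(\sigma_j(u)-\sigma_{j+1}(u))$. The expected contribution of the edge to $\sum_S2^{j(S)}\partial P_S$ is thus at most
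$$c_{uv}\sum_j2^j\Big(2\Delta_j+2\sum_{i\ge j}\Delta_i\Big)\le6c_{uv}\sum_j2^j\Delta_j .$$
Summing over the edges and using (5),
$$\mathbb E\sum_S2^{j(S)}\partial P_S\le\frac6N\sum_S2^{j(S)}\partial S\le36H .$$

The set $P$ kept for $S$ in Step 4 has $\partial P\le\partial S$ and $\partial P\le\partial P_S$. Since $\phi(y)/y$ is nondecreasing, $\phi(\partial P)\le2^{j(S)}\partial P_S$. Step 5 increases no boundary. So Step 6 finds a partition with $\sum_P\phi(\partial P)\le72H$ with high probability. Finally, $h(y/A')=\phi(y/72)\le\phi(y)/72$. □

## 6 Nearly Balanced p-Way Partition

Pieces of size at most $K$ need not fit into $p$ blocks of size $(1+\epsilon)K$. For example, they may all have size $0.6K$. Following Andreev and Räcke [2], we build a partition tree and select pieces from it by dynamic programming, with sizes rounded as in [11]. Because the first cut already gives pieces of size about $K$ or less, the height of our tree depends only on $\epsilon$.

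We may assume $0<\epsilon\le1$. Let $\delta=\epsilon/4$ and $\gamma=\delta/12$. A set is *big* if it has more than $\delta K$ vertices, and *small* otherwise. The *rounded size* of a big set is its size rounded up to a multiple of $\delta^2K$.

A *frontier* of a partition tree is a family of non-root nodes that partitions $V$. It is *admissible* if the rounded sizes of its big nodes can be packed into $p$ bins of capacity $(1+4\delta)K$.

**Algorithm** (*Recursive Cutting and Packing*)

**Input:** $G$, $p$ and a penalty $h$.

**Output:** a $(1+\epsilon,p)$-way partition $\mathcal P$.

1. Build a tree with root $V$, whose children are given by Cutting$(V,K)$. Every other node $Q$ that is big and has at least two vertices gets the children Cutting$(Q,(1-\delta)|Q|)$.
2. Let $J=1+\lceil(2/\delta)\ln(2/\delta)\rceil$. Find an admissible frontier $\mathcal Q$ that minimizes $\sum_{Q\in\mathcal Q}h(\partial Q/(JA'))$, and pack its big nodes into the $p$ bins.
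3. Let $\Theta=2\|\partial\mathcal Q\|_1/(\delta p)$. Insert the small nodes of $\mathcal Q$ one at a time. Put each into a bin that has at most $(1+\delta)K$ vertices and whose small nodes have boundaries summing to at most $\Theta$. Return the bins.

The children of the root have size at most $2K$. Below them, sizes shrink at each level by a factor of at most $(1+6\gamma)(1-\delta)\le1-\delta/2$. So the tree has height at most $J$.

There are at most $\lceil2/\delta^2\rceil$ rounded sizes. For each node, and each vector that counts big nodes by rounded size, we tabulate the cheapest way to partition that node into nodes of its subtree. The tables of the children are combined one at a time. The count vectors that fit into $p$ bins are found by adding one bin at a time. Step 2 thus takes $n^{O(1/\epsilon^2)}$ operations.

We will use two lemmas to prove Theorem 6.3.

**Lemma 6.1** *An admissible frontier always exists. For any fixed $p$-way partition $S_1,\dots,S_p$, with high probability,*
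$$\sum_{Q\in\mathcal Q}h\big(\partial Q/(JA')\big)\le\sum_ih(F(\partial S_i)).$$

**Proof:** Call a node $Q$ *pure* if $|Q\cap S_i|>(1-\delta)|Q|$ for some $i$. Descend from the root, and stop on each branch at the first non-root node that is small or pure. Every leaf is small or a singleton, so this defines a frontier $\mathcal Q^*$.

Put each big node of $\mathcal Q^*$ into the bin $i$ for which it is pure. The rounded sizes in a bin add up to at most $\frac{1+\delta}{1-\delta}K\le(1+4\delta)K$. So $\mathcal Q^*$ is admissible, and it suffices to prove the inequality for $\mathcal Q^*$.

Every node strictly above $\mathcal Q^*$ is the root or is not pure, so Lemma 5.1 applies to it. By a union bound, we may assume that its conclusion holds at all these nodes.

For $Q\in\mathcal Q^*$, let $e_j(Q)$ be the weight of the edges leaving $Q$ whose endpoints are first separated when a node of depth $j$ is cut. Then $\partial Q=\sum_{j=0}^{J-1}e_j(Q)$, and convexity gives
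$$h\big(\partial Q/(JA')\big)\le\frac1J\sum_{j=0}^{J-1}h(e_j(Q)/A'). \tag{6}$$
Let $X$ range over the nodes of depth $j$ strictly above $\mathcal Q^*$. If $P$ is a child of $X$, the numbers $e_j(Q)$ with $Q\subseteq P$ add up to $\partial_XP$. By superadditivity and Lemma 5.1,
$$\sum_{Q\in\mathcal Q^*}h(e_j(Q)/A')\le\sum_X\sum_Ph(\partial_XP/A')\le\sum_X\sum_ih\big(F(\partial_X(S_i\cap X))\big).$$
The nodes $X$ are disjoint, so $\sum_X\partial_X(S_i\cap X)\le\partial S_i$. The right side is therefore at most $\sum_ih(F(\partial S_i))$. Now sum (6) over $Q$. □

**Lemma 6.2** *Step 3 always succeeds. It returns a $(1+\epsilon,p)$-way partition such that, for $1\le r<\infty$,*
$$\|\partial\mathcal P\|_r\le\frac3\delta\|\partial\mathcal Q\|_r+\frac2\delta\,p^{1/r-1}\|\partial\mathcal Q\|_1 .$$

**Proof:** Fewer than $p/(1+\delta)\le(1-\delta/2)p$ bins have more than $(1+\delta)K$ vertices. Fewer than $\delta p/2$ bins have small nodes whose boundaries sum to more than $\Theta$. So some bin is always available. After an insertion it has at most $(1+2\delta)K$ vertices. No bin therefore exceeds $(1+4\delta)K=(1+\epsilon)K$.

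A bin holds at most $2/\delta$ big nodes. Its boundary is at most $\Theta$ plus the boundaries of its big nodes and of its last small node. These are at most $3/\delta$ nodes, and different bins use different nodes. The triangle inequality in $\ell_r$ gives the bound. □

**Theorem 6.3** *Fix $\epsilon>0$. Let $G$ have positive integer edge weights, and let $p\ge2$ divide $n$. A randomized polynomial time algorithm produces a list of $(1+\epsilon,p)$-way partitions with the following property. For any fixed $p$-way partition, with block boundaries $b_1,\dots,b_p$, with high probability the list contains a partition $\mathcal P$ such that*
$$\|\partial\mathcal P\|_r\le O_\epsilon(1)\,\Big\|\big(b_i\,\lambda(\min\{b_i,n/p\})\big)_{i=1}^p\Big\|_r$$
*for all $r\in\{1,2,\dots\}\cup\{\infty\}$ simultaneously. The constant depends only on $\epsilon$.*

**Proof:** The vector on the right is $F(b)$. Let $R=\lceil\log p\rceil$. Suppose first that $b\ne0$. For $1\le r\le R$, let $B_r$ be the least power of two that is at least $\|F(b)\|_r$.

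There are polynomially many possibilities for $B_1$. The sequence $B_r$ is nonincreasing and $B_R\ge B_1/(2p)$, so there are at most $2^{2R+1}=O(p^2)$ possibilities for the rest. For each possible sequence, run the algorithm with the penalty
$$h(y)=\sum_{r=1}^R\Big(\frac y{2B_r}\Big)^r,$$
and add the result to the list.

For the correct sequence, $\sum_ih(F(b_i))\le\sum_r2^{-r}\le1$. Lemma 6.1 then gives, for every $r\le R$,
$$\|\partial\mathcal Q\|_r\le2JA'B_r\le4JA'\|F(b)\|_r .$$
Since $p^{1/r-1}\|F(b)\|_1\le\|F(b)\|_r$, Lemma 6.2 yields
$$\|\partial\mathcal P\|_r\le(20JA'/\delta)\,\|F(b)\|_r .$$
For $R<r\le\infty$ we have $\|\partial\mathcal P\|_r\le\|\partial\mathcal P\|_R$ and $\|F(b)\|_R\le2\|F(b)\|_r$. So the bound holds with twice the constant.

If $b=0$, Lemma 6.1 gives $\partial\mathcal Q=0$, and hence $\partial\mathcal P=0$, for any penalty. One further run with $h(y)=y$ covers this case. □

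Choosing the best member of the list gives the following corollary.

**Corollary 6.4** *Under the assumptions of Theorem 6.3, let $r$ be a positive integer or $\infty$. Let $\mathcal S$ be a $p$-way partition that minimizes $\|\partial\mathcal S\|_r$, and let $D=\min\{n/p,\|\partial\mathcal S\|_\infty\}$. In randomized polynomial time one finds, with high probability, a $(1+\epsilon,p)$-way partition $\mathcal P$ with*
$$\|\partial\mathcal P\|_r\le O_\epsilon\Big(\min\big\{\log^{3/4}(2+D),\ \sqrt{\log(2+D)\log p}\big\}\Big)\,\|\partial\mathcal S\|_r .$$
*In particular, if the optimal $p$-way partition has cost $C$, one finds a $(1+\epsilon,p)$-way partition of cost $O_\epsilon\big(C\log^{3/4}(2+\min\{n/p,C\})\big)$.*

## 7 Final Remarks

For fixed $\epsilon$, Corollary 6.4 gives a constant ratio whenever the block size or the largest optimal block boundary is bounded. When $\log^{3/4}(2+D)=o(\log p)$, it is also better than the $O(\log p)$ bound that [20] obtains with optimal cuts.

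One may ask whether the ratio could depend only on the average boundary $2C/p$. This would have a strong consequence. Take an unweighted graph on $2K$ vertices, let $p\ge2$ exceed its number of edges, and add $(p-2)K$ isolated vertices. Then $C/p\le1$, and $C$ is at most the cost of an optimal bisection of the original graph. For $\epsilon\le1/3$, the blocks of any $(1+\epsilon,p)$-way partition can be grouped into a cut of that graph with at most two thirds of its vertices on each side. We would obtain a constant factor bicriteria approximation for bisection, and none is known.

For constant $p$ our ratio is $O_\epsilon(\sqrt{\log(2+D)})$. For general $p$, the additional factor $\log^{1/4}(2+D)$ comes from balancing Lemma 3.3 against Lemma 3.4. We do not know whether it is necessary.
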